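# Minimax Rates for Federated Logit Distillation across Heterogeneous Sites: The Price of a Single Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated distillation trains a student on the averaged logits of $K$ sites. When the sites differ, existing guarantees spend at least one bit on each of the $V$ tokens and do not say what an arbitrary protocol could achieve. We determine the minimax risk up to logarithmic factors, for arbitrary protocols and unequal links, assuming only a fixed overlap between the site models. For a student class of log-cardinality $d$ and $R_0$ bits per site, the one-round rate is
$$\min\{(d/R_0)^{1/K},\ dV^{1-1/K}/R_0\}.$$
Adding sites therefore degrades the exponent. A second round gives the rate $d/R_0$, and further rounds do not improve it. With unequal links, the multi-round rate is set by a weighted geometric mean of the two smallest budgets. If the total budget can be shared adaptively, an exact sampler for the averaged-logit teacher gains another factor $K$.

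## 1. Introduction

Institutions that cannot share records can still share what their language models predict. Suppose each hospital in a consortium evaluates its own model on public prompts, and a server averages the logits and trains a student on the result (Li and Wang, 2019; Lin et al., 2020). A vocabulary has around $10^5$ tokens, most of which are very unlikely at any given prompt. It is natural to hope that almost all of the uplink can be saved.

Dubey and Huo (2026a,b) began a statistical theory of this channel. For scalar quantization followed by averaging, with $B\ge V$ bits per probe, they obtain a bandwidth term of order $K^{-1}2^{-2B/V}$. Over arbitrary encoders they obtain the exponent $2KB/(V-1)$ when all sites hold identical logits. They also propose a sparsification rule for $B<V$, and they leave unrestricted multi-round lower bounds and non-parametric students open. Other sparse methods sample from a single teacher (Anshumann et al., 2025) or replace logit averaging by voting (Achanta and Reed, 2026).

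Averaged logits are hard to sparsify because they define a geometric mean, the logarithmic opinion pool (Genest and Zidek, 1986). A token that one site finds negligible may be the favorite of all the others. The size of that negligible probability then matters, and the site does not know which token is affected. This paper computes the cost of that uncertainty.

**What the rates say.** Let $R_1\le\dots\le R_K$ be the sites' uplink budgets, summed over probes. For equal pooling weights and fixed overlap, the minimax risks are as follows, up to logarithmic factors.

| Protocol class | Minimax risk |
|---|---|
| One round | $\min\{(d/R_1)^{1/K},\ dV^{1-1/K}/R_1\}$ |
| Any number of rounds | $(d/R_2)\min\{R_2/R_1,\ V\}^{1/K}$ |
| Any number of rounds, total $R$ shared adaptively | $d/R$ |

For $K=7$ and $V=50{,}257$, the sizes in the federation of Dubey and Huo (2026a), the factor $V^{1-1/K}$ exceeds $10^4$. The second round removes this factor.

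**Contributions.**

1. **The one-round rate (Theorems 1–3).** An explicit functional of a site's next-token distribution determines how many bits it must send. The lower bound holds for every tail profile. The exponent $1/K$ appears for every fixed positive level of disagreement, however small.
2. **The multi-round rate for unequal links (Theorem 5).** The lower bound allows unlimited interaction. Three rounds attain it, and two suffice for equal budgets.
3. **An exact sampler (Proposition 6, Theorem 7).** The teacher can be sampled by rejection using one minimum and one unanimous vote per proposal. This gives the optimal rate under a shared budget.

**Related methods.** The closest result we know is due to Esfandiari et al. (2024). For estimating the $k$th moment of a sum of distributed vectors, they show that the dependence on accuracy is $\varepsilon^{-k}$ in one round and $\varepsilon^{-2}$ in two.

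Our one-round protocol is a form of coordinated sampling (Brewer et al., 1972), using shared Gumbel noise as in Daliri et al. (2024). Rejection sampling from combined language models appears in Vyas et al. (2023). The student is the progressive mixture estimator (Yang and Barron, 1999). The one-round lower bound embeds the index problem (Kremer et al., 1999). The multi-round bound applies the method of Bar-Yossef et al. (2004) to a variant of lopsided set disjointness (Pătraşcu, 2011). To our knowledge the rates, the sampling thresholds that attain them, and the voting sampler are new.

**Scope.** Risk is measured against the unquantized teacher, so the sites' own estimation error is a separate matter. The rates are worst-case over site models and student classes. The hard instances use zero probabilities or, for equal weights, logits of size $K$ times a logarithm (Appendix A.8). They do not contradict bounds for a fixed logit cap. We do not address the computational cost of fitting the student.

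## 2. Setup

**Sites and teacher.** The vocabulary has $V\ge4$ tokens, and contexts follow a public law $Q$ on a finite set. Each of $K\ge2$ sites holds a predictor $p_i(v\mid x)$. For public weights $a_i>0$ summing to one, put
$$G(v\mid x)=\prod_i p_i(v\mid x)^{a_i},\qquad Z(x)=\sum_vG(v\mid x),\qquad q=G/Z .$$
The teacher $q$ is the softmax of the weighted average logit. We write $\nu=\sum_ia_ip_i$, so that $G\le\nu$.

**Assumption 2.1 (Overlap).** For a known $z\in(0,1)$, $Z(x)\ge z$ at every context.

Since $\sum_ia_i\,\mathrm{KL}(q\|p_i)=\ln(1/Z)$, this bounds the average disagreement between the teacher and the sites. It is assumed throughout.

**Student and loss.** The student class $\mathcal F$ is a finite set of predictors with $\ln|\mathcal F|\le d$, where $d\ge1$. The server may output any predictor $\hat f$. With $h^2(p,p')=1-\sum_v\sqrt{p_vp'_v}$, define
$$\mathsf H(q,f)=\mathbb E_{X\sim Q}\,h^2\big(q(\cdot|X),f(\cdot|X)\big),\qquad \mathsf D(q,f)=\mathbb E_{X\sim Q}\,\mathrm{KL}\big(q(\cdot|X)\,\|\,f(\cdot|X)\big).$$

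**Communication.** Public randomness and the downlink are free. A site may use its whole predictor, together with $Q$ and $\mathcal F$, to form its messages.

In one round, site $i$ sends $R_i\ge1$ bits. With $m$ probes and $B_i$ bits per probe, $R_i=mB_i$. In an interactive protocol every bit is rebroadcast, and the transcript and public randomness determine who speaks next. Budgets must hold on every execution.

**Minimax risks.** Define
$$\mathfrak M_1=\sup_{Q,\mathcal F}\ \inf_{\text{one-round protocols}}\ \sup_{(p_i):\ q\in\mathcal F}\ \mathbb E\,\mathsf H(q,\hat f).$$
Define $\mathfrak M_\infty$ in the same way for interactive protocols with budgets $R_i$. Define $\mathfrak M_{\rm sh}$ for interactive protocols in which only the total $R$ is constrained.

Since $\mathsf D\ge2\mathsf H$, every lower bound also holds for KL risk. For upper bounds, call a protocol **$\delta$-accurate** if
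$$\mathbb E\,\mathsf H(q,\hat f)\le8\delta\ \text{ when }q\in\mathcal F,\qquad \mathbb E\,\mathsf D(q,\hat f)\le\min_{f\in\mathcal F}\mathsf D(q,f)+7\delta\ln\frac V\delta\ \text{ always}.$$
The second inequality allows misspecification. It also covers infinite classes through finite nets.

**Conventions.** Throughout, $\delta\in(0,1/8]$, $R=\sum_iR_i$, and
$$\lambda=\ln(KVR/z),\qquad \lambda_\delta=\ln\big(KVd/(z\delta)\big).$$
The letters $c,C$ denote positive absolute constants.

## 3. The Exponential-Race Protocol and Its Upper Bound

Set $\tau_i=(z\delta)^{1/a_i}$ and define
$$\psi_i(t)=\min\Big\{1,\ \frac{t^{a_i}}z,\ \frac{\delta t}{\tau_i}\Big\},\qquad \Phi_i(p)=\sum_v\psi_i(p_v).$$
The function $\psi_i$ is concave and nondecreasing, with $\psi_i(0)=0$ and $\psi_i(1)=1$. Hence every distribution $p$ satisfies
$$1\le\Phi_i(p)\le V\psi_i(1/V)=\min\Big\{V,\ \frac{V^{1-a_i}}z,\ \frac{\delta}{\tau_i}\Big\}=:\bar\varphi_i. \tag{1}$$

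Let $y_i(v)$ be $p_i(v)^{a_i}$ rounded down to a multiple of $\eta=z\delta/(KV^2)$. Put $\hat G=\prod_iy_i$ and $T=2\ln(1/\delta)$.

**Protocol 1.** Repeat the following independently on $n=\lceil d/\delta\rceil$ public probes drawn from $Q$.

1. Draw public independent standard exponentials $E_v$, one per token.
2. Site $i$ sends $(v,y_i(v))$ for every $v$ with $E_v\le Tw_i(v)$, where
$$w_i(v)=\min\{y_i(v)/z,\ \delta\,y_i(v)^{1/a_i}/\tau_i\}.$$
3. For tokens listed by every site, the server computes $r_v=\min\{\hat G(v)/z,\ \min_iw_i(v)\}$. It selects the token minimizing $E_v/r_v$, provided the minimum is at most $T$.
4. The selected token is kept as a label with probability $1-4\delta$.

The student is fitted to the labels as in Lemma 8.

**Theorem 1 (Upper bound).** *Suppose $\Phi_i(p_i(\cdot\mid x))\le\varphi_i$ for all $i$ and $x$. Then Protocol 1, aborted if a budget is exceeded, is $\delta$-accurate with budgets*
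$$R_i\le C\lambda_\delta^2\,\frac{d\,\varphi_i}{\delta}.$$

**Interpretation.** Up to logarithms, $\Phi_i$ is the number of bits per probe. A token with local probability $t$ has teacher probability at most $t^{a_i}/z$, and it is reported at about that rate. Tokens below $\tau_i$ matter only in groups, which explains the linear branch of $\psi_i$. The shared exponentials make the sites report the same tokens without consulting one another.

## 4. Matching Lower Bound for One Round

The same functional is necessary, whatever the shape of the site's distribution.

**Theorem 2 (Lower bound for every profile).** *Fix a site $i$ and a probability vector $\pi$ on $V-3$ of the tokens, and let $d\ge2\ln(V/\delta)$. There exist $Q$, $\mathcal F$ and a family of instances, with $q\in\mathcal F$ and $p_i(v\mid x)\le\pi_v$ on those tokens, such that every one-round protocol with $\mathbb E\,\mathsf H(q,\hat f)\le(1-z)\delta/160$ on the family has*
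$$R_i\ge\frac{d\,\Phi_i(\pi)}{32\,\delta}.$$
*This holds regardless of the other sites' budgets.*

In this family $\Phi_i(p_i)\le\Phi_i(\pi)+3\le4\Phi_i(\pi)$, so the two theorems match site by site. Taking $\pi$ uniform gives the minimax rate. Define
$$\omega_a(s)=\min\Big\{1,\ \frac{s^a}z,\ \frac{sV^{1-a}}z,\ sV\Big\}.$$

**Theorem 3 (One-round minimax rate).** *If $d\ge C\lambda$, then*
$$c(1-z)\max_i\omega_{a_i}\Big(\frac d{R_i}\Big)\ \le\ \mathfrak M_1\ \le\ C\max_i\omega_{a_i}\Big(\frac{\lambda^2d}{R_i}\Big).$$
*The same bounds hold for excess KL risk, with the upper bound multiplied by $\lambda$.*

If $z=1$, the sites are identical and any one of them can name $q\in\mathcal F$ in $O(d)$ bits. For equal weights and every fixed $z<1$, the exponent is $1/K$ until the budget reaches $dV$.

Rapidly decaying token probabilities do not remove the effect.

**Corollary 4 (Zipf tails).** *Fix $K$, $z$ and $s>1$, and take equal weights. Suppose the $r$th largest probability at every site and context is at most $(3/r)^s$. For small $\delta$, with $V\ge3+(z\delta)^{-K/s}$ and $d\ge2\ln(V/\delta)$, the one-round budget per site for Hellinger risk of order $\delta$ is*
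$$d\,\delta^{-\max\{1,\,K/s\}},$$
*up to powers of $\lambda_\delta$ and constants depending on $(K,z,s)$.*

## 5. Multi-Round Rates under Heterogeneous Bandwidth

With a second round, the sites can first propose tokens and then report their probabilities on the proposals only. Since $G\le\nu$, proposals from the arithmetic mean $\nu$ cover the teacher. When links are unequal, the proposal mixture should be tilted away from the slowest site.

**Theorem 5 (Multi-round minimax rate).**

*(i) There is a $\delta$-accurate two-round protocol in which each site sends at most $C\lambda_\delta^2d/(z\delta)$ bits.*

*(ii) Order the sites so that $R_1\le\dots\le R_K$. Suppose $1/V\le z\le1/2$, $d\ge C\lambda$ and $R_1\ge C\lambda d$. Put*
$$\Gamma=\min\Big\{\frac{(R_2/R_1)^{a_1}}z,\ \frac{V^{a_1}}z,\ V\Big\}.$$
*Then*
$$c\min\Big\{1,\frac{d\,\Gamma}{\lambda R_2}\Big\}\ \le\ \mathfrak M_\infty\ \le\ C\lambda^2\,\frac{d\,\Gamma}{R_2}.$$
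*The upper bound uses at most three rounds. The lower bound holds however much sites $3,\dots,K$ send.*

For a large vocabulary the rate is
$$\frac{d}{z\,R_1^{a_1}R_2^{1-a_1}}.$$
For equal budgets, part (i) already attains it. At $z=1/V$ we have $\Gamma=V$, so some overlap assumption is necessary for a vocabulary-free rate.

### 5.1 Exact sampling under a shared budget

Theorem 5 uses instances in which two particular sites must communicate heavily. Fixed budgets have to provide for every such pair. A shared budget can follow the disagreement, provided the sites do not all report on every proposal. The following sampler allows this.

**Protocol 2 (one proposal at one context).**

1. A public site $I$ is drawn with probabilities $(a_i)$. It proposes a token $v\sim p_I$.
2. Each site draws an independent exponential $\Theta_i$ of rate $a_ip_i(v)$. With a public $U\sim\mathrm{Unif}[0,1]$, the sites find the integer $j=\min_i\lceil\ln\Theta_i-U\rceil$ and set $t=e^{j+U}$.
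3. Site $i$ independently consents with probability $\big(tp_i(v)\,e^{1-tp_i(v)}\big)^{a_i}$. The token is accepted if all sites consent.

**Proposition 6 (Exactness).** *Protocol 2 proposes and accepts $v$ with probability exactly $\kappa\,G(v)$, where*
$$\kappa=\frac{e(e-1)}{2(e+1)}>0.62 .$$

**Theorem 7 (Shared budget).** *There is a $\delta$-accurate protocol with $O(\log K)$ rounds and total uplink at most $C\lambda_\delta^3d/(z\delta)+CK\lambda_\delta^2$. Moreover, if $1/V\le z\le1/2$, $d\ge C\lambda$ and $R\ge C\max\{\lambda d,K\lambda^2\}$, then*
$$c\min\Big\{1,\frac d{\lambda zR}\Big\}\le\mathfrak M_{\rm sh}\le\frac{C\lambda^3d}{zR}.$$

### 5.2 Optimal allocation

These results determine the allocation of a total budget, up to logarithms.

In one round, no site can substitute for another. Site $i$ should receive a share proportional to $\Phi_i$, or to $\bar\varphi_i$ if nothing is known about its tail. The quantity $\bar\varphi_i$ is nonincreasing in $a_i$, so sites with *less* pooling weight need *more* bits. A small exponent lets very small local probabilities survive in the teacher. For capped logits and dense quantization, the rule of Dubey and Huo (2026a) points the other way.

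With interaction and fixed budgets, an equal split is optimal, because every allocation has $R_1\le R_2\le2R/K$. Adaptive sharing then gains a factor $K$.

## 6. Discussion

The slow one-round rate comes from the pooling rule. If the target were the arithmetic mean $\nu$, one sampled token from one random site would be an exact label, and Lemma 8 would give risk $O(d\log V/R)$ in one round with a shared budget. A system that averages logits should therefore use its free downlink to tell the sites which tokens to score.

It remains open to match the logarithmic factors and to find the sharp dependence on $1-z$ as the sites become identical. The transition from the present rates to those under a fixed logit cap is also open.

## Appendix A. Proofs

### A.1 Preliminaries

We use the standard facts that $h$ and $\sqrt{\mathsf H}$ are metrics and that $h^2\le\mathrm{TV}\le\sqrt2\,h$. Mutual information is in bits. If a uniform bit $\sigma$ selects the law $P_\sigma$ of $\Pi$, then (Bar-Yossef et al., 2004)
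$$I(\sigma;\Pi)\ge h^2(P_0,P_1). \tag{2}$$

If $N$ is a sum of independent $[0,1]$-valued variables and $\mathbb EN\le\mu$, then $\mathbb Ee^N\le e^{2\mu}$. Hence
$$\Pr(N\ge2\mu+t)\le e^{-t}. \tag{3}$$

All factors of $G$ and $\hat G$ lie in $[0,1]$, so $0\le G-\hat G\le K\eta$ and
$$\sum_v(G-\hat G)(v)\le z\delta. \tag{4}$$

Call $(X,Y)$ a *$\delta$-label* if $X\sim Q$, $Y$ is a token or the symbol $\bot$, and $\mu(v\mid x):=\Pr(Y=v\mid X=x)$ satisfies
$$\mu\le q,\qquad \sum_v\mu(v\mid x)\ge1-5\delta .$$

**Lemma 8 (From labels to a student).** *Suppose a protocol produces $n=\lceil d/\delta\rceil$ pairs that coincide with i.i.d. $\delta$-labels outside an event of probability at most $\delta$. Then it can be completed to a $\delta$-accurate protocol without further communication.*

*Proof.* First consider exact i.i.d. labels. Put the uniform prior on $\mathcal F$. Let $f_l$ be the posterior predictor given those of the first $l-1$ pairs with $Y\ne\bot$, or the uniform predictor if the posterior is undefined. Output
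$$\hat f=\frac{1-\delta}n\sum_{l=1}^nf_l+\frac\delta V.$$

Fix $f\in\mathcal F$ with $\mathsf D(q,f)<\infty$. The product of the $f_l(Y_l\mid X_l)$ over the labelled pairs is the marginal likelihood, which is at least $e^{-d}$ times the likelihood of $f$. Taking logarithms and expectations gives
$$\sum_l\mathbb E\sum_v\mu\ln(f/f_l)\le d,$$
where the expectation includes a fresh context $X\sim Q$. By Jensen's inequality and $-\ln(1-\delta)\le2\delta$,
$$\mathbb E\sum_v\mu\ln(f/\hat f)\le3\delta. \tag{5}$$

Also $\sum_v(q-\mu)\ln(f/\hat f)\le5\delta\ln(V/\delta)$. Adding this to (5) bounds the excess KL risk by $3\delta+5\delta\ln(V/\delta)$.

If $q\in\mathcal F$, take $f=q$. From $\mu\le q$ and $\ln u\ge2(1-u^{-1/2})$,
$$\sum_v\mu\ln\frac q{\hat f}\ge\sum_v\mu\ln\frac\mu{\hat f}\ge2\sum_v\Big(\mu-\sqrt{\mu\hat f}\Big)\ge2h^2(q,\hat f)-10\delta .$$
So (5) gives $\mathbb E\,\mathsf H\le6.5\,\delta$.

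The output is always at least $\delta/V$, taking the uniform predictor after an abort. The exceptional event therefore adds at most $\delta$ to the Hellinger risk and $\delta\ln(V/\delta)$ to the KL risk. Since $\ln(V/\delta)>3$, both guarantees follow. ∎

### A.2 Proof of Theorem 1

Fix a context, and define $r_v$ by the formula in Protocol 1 for all tokens.

*Step 1 (truncated mass).* Let $\nu_{-i}=\sum_{j\ne i}a_jp_j/(1-a_i)$. Suppose $r_v<\hat G(v)/z$, and write $\hat G(v)=z\delta u$. Since $y_i\ge\hat G$ for every $i$, some site has $y_i(v)^{1/a_i}<\tau_iu$, that is, $y_i(v)<z\delta u^{a_i}$. The weighted AM–GM inequality for the other sites gives
$$z\delta u=\hat G(v)\le z\delta\,u^{a_i}\,\nu_{-i}(v)^{1-a_i}.$$
Thus $u\le\nu_{-i}(v)$, and $\hat G(v)/z\le\delta\max_i\nu_{-i}(v)$.

We have $\nu_{-i}\le2\nu$ whenever $a_i\le1/2$, and at most one weight exceeds $1/2$. So $\sum_v\max_i\nu_{-i}(v)\le3$. Together with (4), this gives
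$$r:=\sum_vr_v\ \ge\ Z/z-4\delta\ \ge\ (1-4\delta)Z/z\ \ge\ 1/2 .$$

*Step 2 (law of the label).* A token with $E_v\le Tr_v$ is listed by every site. The server therefore finds the global minimizer of $E_v/r_v$ whenever the minimum is at most $T$. These variables are independent exponentials with rates $r_v$, so
$$\mu(v)=(1-4\delta)(1-e^{-Tr})\,r_v/r .$$
Since $r_v\le G(v)/z$, Step 1 gives $\mu\le q$. Since $e^{-Tr}\le\delta$, the total mass is at least $1-5\delta$.

*Step 3 (bits).* Given the probes, site $i$'s listings are independent. Token $v$ is listed with probability at most $\min\{1,Tw_i(v)\}\le T\psi_i(p_i(v))$. By (3), with probability at least $1-\delta$, every site $i$ lists at most $2nT\varphi_i+\ln(K/\delta)$ entries. Each entry, including its probe index, takes $O(\lambda_\delta)$ bits. A site that exceeds this count sends an abort flag. Lemma 8 completes the proof. ∎

### A.3 Proof of Theorem 2

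Write $a,\tau,\psi,\Phi$ for $a_i,\tau_i,\psi_i,\Phi_i(\pi)$. Call the three remaining tokens $o,o_1,o_2$.

*Step 1 (bundles).* Make each token with $\pi_v\ge\tau$ a bundle. Group the other tokens greedily into bundles of $\pi$-mass in $[\tau,2\tau)$, leaving mass less than $\tau$ unused. For a bundle $S$, put
$$g_S=\min\{1,\pi(S)^a/z\}\ge\delta,\qquad W_S=\lfloor g_S/\delta\rfloor,\qquad N=\sum_SW_S .$$

A token with $\pi_v\ge\tau$ has $g_{\{v\}}=\psi(\pi_v)$. If the other tokens have total mass $m$, they contribute at most $\delta m/\tau$ to $\Phi$, and they form at least $(m-\tau)/(2\tau)$ bundles. So $\sum_Sg_S\ge(\Phi-\delta)/2\ge\Phi/4$, and
$$\Phi/(8\delta)\le N\le V/\delta .$$

*Step 2 (instances).* Let $k=\lfloor d/(2\ln2)\rfloor\ge d/2$, and let $W$ be a common multiple of the $W_S$. Contexts $(j,t)$ are uniform on $[k]\times\mathbb Z_W$.

Site $i$ holds a table of $N$ strings $\beta_{S,r}\in\{0,1\}^k$, indexed by a bundle $S$ and a residue $r\in\mathbb Z_{W_S}$. At context $(j,t)$ it assigns:

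- mass $z$ to $o$;
- mass $(1-z)\pi_v\,\beta_{S,\,t\bmod W_S}(j)$ to each token $v$ of each bundle $S$;
- the remaining mass to $o_1$.

The other sites all hold one pointer $(S,r)$. Each of them assigns:

- mass $z$ to $o$;
- mass $w\pi_v/\pi(S)$ to each $v\in S$, at contexts with $t\equiv r\pmod{W_S}$ only;
- the remaining mass to $o_2$.

Here $w\in(0,1-z]$ solves
$$\big((1-z)\pi(S)\big)^aw^{1-a}=(1-z)z\,g_S .$$
A solution exists because $zg_S\le\pi(S)^a$.

Then $G(o)=z$, so Assumption 2.1 holds. The teacher is the point mass at $o$ unless $t\equiv r$ and $\beta_{S,r}(j)=1$. In that case $G(S)=(1-z)zg_S$, so $q(S)\ge(1-z)g_S/2$.

The teacher depends only on $(S,r,\beta_{S,r})$. The class $\mathcal F$ of possible teachers therefore has size at most $N2^k\le e^d$.

*Step 3 (decoding).* Fix the pointer and an index $j$. The contexts $(j,t)$ with $t\equiv r$ have probability $1/(kW_S)$. Restricted to these contexts, the two possible teachers differ in $\mathsf H$ by at least
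$$\frac{(1-z)g_S}{4kW_S}\ge\frac{(1-z)\delta}{4k}.$$
Decode $\beta_{S,r}(j)$ by choosing the one nearer to $\hat f$. By the triangle inequality, each wrong bit contributes at least $(1-z)\delta/(16k)$ to $\mathsf H(q,\hat f)$. The assumed risk bound makes the expected fraction of wrong bits at most $1/10$.

*Step 4 (information).* Draw the table uniformly. Let $M$ be site $i$'s message and let $U$ collect all protocol randomness. For a fixed pointer, the decoded string is a function of $(M,U)$. Fano's inequality, applied bit by bit, gives $I(\beta_{S,r};M\mid U)\ge k/2$, because the binary entropy of $1/10$ is below $1/2$.

The message $M$ does not depend on the pointer, and the $N$ strings are independent. Hence
$$R_i\ge\sum_{S,r}I(\beta_{S,r};M\mid U)\ge\frac{Nk}2\ge\frac{d\,\Phi}{32\delta}.\qquad∎$$

### A.4 Proofs of Theorem 3 and Corollary 4

Note that $\omega_a(s)\ge\min\{1,s\}$, and that $\omega_a(Cs)\le C\omega_a(s)$ for $C\ge1$.

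*Upper bound.* Put $s_i=C\lambda^2d/R_i$ and $\delta=\max_i\omega_{a_i}(s_i)$. If $\delta>1/8$, the uniform predictor suffices. Otherwise $\delta\ge d/R$, so $\lambda_\delta\le\lambda$. For each $i$, at least one of
$$\delta\ge s_iV,\qquad \delta\ge s_iV^{1-a_i}/z,\qquad \tau_i\ge s_i$$
holds. By (1), $s_i\bar\varphi_i\le\delta$. Theorem 1 therefore applies within the given budgets.

*Lower bound.* Fix $i$, and put $s=d/R_i$ and $\delta=\omega_{a_i}(s)/200$. Each of $sV/\delta$, $sV^{1-a_i}/(z\delta)$ and $s/\tau_i$ is at least $200$. Thus $s\bar\varphi_i\ge200\delta$.

For $\pi$ uniform on $V-3$ tokens, $\Phi_i(\pi)\ge\bar\varphi_i/4$, so $d\Phi_i(\pi)/(32\delta)>R_i$. Also $\delta\ge1/(200R)$, so $d\ge C\lambda$ implies $d\ge2\ln(V/\delta)$. By Theorem 2, every protocol has worst-case risk greater than $(1-z)\delta/160$. ∎

*Corollary 4.* Split the sum defining $\Phi_i$ at rank $r_0=\lceil\delta^{-K/s}\rceil$. Up to constants depending on $(K,z,s)$,
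$$\Phi_i\lesssim\sum_{r\le r_0}r^{-s/K}+\delta^{1-K}\sum_{r>r_0}r^{-s}\lesssim\max\{1,\delta^{1-K/s}\}\ln(1/\delta).$$
Theorem 1 gives the upper bound.

For the lower bound, take $\pi_r\propto r^{-s}$ on $r\le r_1=\lfloor(\zeta(s)\tau_i)^{-1/s}\rfloor$. Then $\tau_i\le\pi_r\le r^{-s}$, so
$$\Phi_i(\pi)\ge\max\{1,r_1\delta\}\gtrsim\max\{1,\delta^{1-K/s}\}.$$
All bundles in A.3 are singletons, so the other sites have at most three atoms. Site $i$'s $r$th largest probability is at most $(r-2)^{-s}\le(3/r)^s$ for $r\ge3$. All sites thus satisfy the tail condition, and Theorem 2 applies. ∎

### A.5 Proof of the upper bounds in Theorem 5

Write $a=a_1$. For $1\le\rho\le V$, the weighted AM–GM inequality gives
$$G=(\rho^{a-1}p_1)^a\prod_{i\ge2}(\rho^ap_i)^{a_i}\ \le\ A:=a\rho^{a-1}p_1+\rho^a\sum_{i\ge2}a_ip_i. \tag{6}$$
The envelope $A$ has a known total mass $|A|\in[1,\rho^a]$.

*Rejection step.* At each of the $n$ probes, draw $\lceil2|A|\ln(1/\delta)/z\rceil$ proposals from $A/|A|$. Public randomness chooses the mixture component, and the corresponding site sends a token.

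In round two, the sites report on each proposal. They send $y_i(v)$, and $p_i(v)$ rounded up to a multiple of $\eta$. This yields $\hat A$ with $A\le\hat A\le A+V\eta$. Accept the proposal with probability $\hat G/\hat A$.

A trial accepts $v$ with probability $m_v/|A|$, where $m=A\hat G/\hat A$ satisfies $\hat G-V\eta\le m\le G$. By (4), $\sum_vm_v\ge(1-2\delta)Z$. All trials at a probe therefore fail with probability at most $\delta$. Keeping the first accepted token with probability $1-2\delta$ gives a $\delta$-label.

Each site sends at most $C\lambda_\delta^2d|A|/(z\delta)$ bits. Taking $\rho=1$ proves part (i).

*Unequal budgets.* Put $\delta=C'\lambda^2d\Gamma/R_2$ with $C'$ large. We may assume $\delta\le1/8$, and we have $\lambda_\delta\le\lambda$.

Site 1 now skips round two. It receives the other reports on the downlink, performs the rejection step, and computes the predictor $\hat f$ of Lemma 8. In round three it sends the index of the element of $\mathcal F$ nearest to $\hat f$ in $\mathsf H$. This costs $O(d)$ bits and multiplies the Hellinger risk by at most four. There are three cases.

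- If $\Gamma=(R_2/R_1)^a/z$, take $\rho=R_2/R_1\le V$. By (3), except with probability $\delta$, site 1's proposals cost at most $C\lambda^2d\rho^{a-1}/(z\delta)+C\lambda^2\le R_1/2$ bits. Otherwise the protocol aborts.
- If $\Gamma=V^a/z$, take $\rho=V$ and replace $p_1$ by its upper bound $1$ in (6). Then $|A|=V^a$. The first component is uniform and is sampled publicly, so site 1 proposes nothing.
- If $\Gamma=V$, sites $i\ge2$ send all their $y_i(v)$ at each probe. Site 1 samples from the normalized $\hat G$ and keeps the label with probability $1-\delta$.

In every case each site $i\ge2$ sends at most $C\lambda^2d\Gamma/\delta\le R_2$ bits. ∎

### A.6 Proof of the lower bound in Theorem 5

*Step 1 (parameters).* Let $a=a_1$ and $\varrho=\min\{R_2/R_1,V,(zV)^{1/a}\}\ge1$, so that $\Gamma=\varrho^a/z$. Put
$$\rho=\max\{1,\lfloor\varrho/4\rfloor\},\qquad t=\max\Big\{1,\Big\lfloor\frac{\rho^{a-1}}{4z}\Big\rfloor\Big\},\qquad g=\frac{\rho^{a-1}}{2tz}.$$
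These satisfy
$$\rho\le R_2/R_1,\qquad t\rho\le V/4\le V-3,\qquad g\le4,\qquad gt\rho\ge\Gamma/16,$$
and $g\ge2$ if $t>1$. For a large constant $C'$, let
$$k=\lfloor d/(C'\lambda)\rfloor\ge1,\qquad W=\big\lceil3200\max\{k,R_2/(\rho t)\}\big\rceil,\qquad u=Wt .$$

*Step 2 (instances).* There are $W$ equally likely contexts. Each has $t$ blocks of $\rho$ tokens, as well as the tokens $o,o_1,o_2$. This gives $u$ blocks in all. Every site puts mass $z$ on $o$. In block $b$:

- Site 1 holds $\alpha_b\in[\rho]\cup\{\varnothing\}$. It puts mass $1/(2t)$ on token $\alpha_b$, if there is one.
- Site 2 holds $\beta_b\in\{0,1\}^\rho$. It puts mass $\beta_{b,j}/(2t\rho)$ on token $j$.
- Every other site puts mass $1/(2t\rho)$ on every token.

Site 1 puts its remaining mass on $o_1$, and the others put theirs on $o_2$.

Call $(b,j)$ a *hit* if $\alpha_b=j$ and $\beta_{b,j}=1$. Then $G(o)=z$, $G=zg$ at each hit, and $G=0$ elsewhere. A hit that is alone in its context has teacher probability $g/(1+g)\ge g/5$.

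Let $\mathcal F$ consist of the teachers with at most $k+1$ hits. Since $u\rho\le CVR$, we have $\ln|\mathcal F|\le(k+1)\ln(u\rho+1)\le d$.

*Step 3 (priors).* For $m\in\{k,k+1\}$, define a prior $\mathbb P_m$ as follows. Choose a uniform set $S$ of $m$ blocks. Give every block an independent uniform token $j_b\in[\rho]$, and let the bits $\beta_{b,j}$ with $j\ne j_b$ be independent and uniform.

Always $\alpha_b\in\{\varnothing,j_b\}$. Call $(\mathbf 1\{\alpha_b=j_b\},\beta_{b,j_b})$ the *state* of block $b$. Blocks in $S$ have state $11$. Every other block independently draws a uniform side in $\{1,2\}$. On side 1 its state is uniform on $\{00,10\}$, and on side 2 it is uniform on $\{00,01\}$.

Let $\mathcal A$ collect $S$, the $j_b$ and the sides. Given $\mathcal A$, all the variables $\alpha_b$ and $\beta_{b,j}$ are independent.

Suppose a protocol has worst-case risk $\varepsilon$. Fix its randomness so that its Bayes risk is at most $2\varepsilon$ under both priors. Let $\Pi$ be the transcript.

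*Step 4 (information).* Work under $\mathbb P_k$. Given $\beta$, the transcript is determined by site 1's bits. Hence
$$\sum_bI(\alpha_b;\Pi\mid\mathcal A)\le I(\alpha;\Pi\mid\mathcal A,\beta)\le R_1 .$$
In the same way, $\sum_{b,j}I(\beta_{b,j};\Pi\mid\mathcal A)\le R_2$.

Choose $b$ uniformly outside $S$. Condition on $b$ and on all of $\mathcal A$ except the side of $b$. Let $P_{\sigma\tau}$ be the conditional law of $\Pi$ when block $b$ is set to state $\sigma\tau$. Side 1 has probability $1/2$, so (2) gives
$$\tfrac12(u-k)\,\mathbb E\,h^2(P_{00},P_{10})\le R_1 .$$

On side 2, $\alpha_b=\varnothing$ and $\beta_b$ is uniform, so the joint law of $(\beta,\Pi)$ does not depend on $j_b$. The sum over the $\rho$ tokens of the block therefore equals $\rho$ times the average of the term at $j_b$. This gives
$$\tfrac\rho2(u-k)\,\mathbb E\,h^2(P_{00},P_{01})\le R_2 .$$

The inputs $(\alpha,\beta)$ producing a given transcript form a product set. By conditional independence, $P_{\sigma\tau}(\pi)$ is a product of a factor depending on $(\sigma,\pi)$ and a factor depending on $(\tau,\pi)$. So $P_{00}P_{11}=P_{10}P_{01}$ pointwise, and $h(P_{00},P_{11})=h(P_{10},P_{01})$. By the triangle inequality,
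$$\mathbb E\,h^2(P_{00},P_{11})\le\frac{4(R_1+R_2/\rho)}{u-k}\le\frac1{200}.$$
Consequently $\mathbb E\,\mathrm{TV}(P_{00},P_{11})\le1/10$.

*Step 5 (testing).* Let $\mathcal E$ be the event that $\hat f$ gives token $(b,j_b)$ probability at least $g/20$ in its context. That token contributes at least $g/(40W)$ to $\mathsf H$ in either of two situations:

- the state is $00$ and $\mathcal E$ holds;
- the token is a lone hit and $\mathcal E$ fails.

Under $\mathbb P_k$, each of the $u-k\ge k$ blocks outside $S$ has state $00$ with probability $1/2$. Summing the contributions gives
$$\mathbb E\,P_{00}(\mathcal E)\le\frac{160\,\varepsilon W}{gk}.$$

Setting $b$ to state $11$ produces the prior $\mathbb P_{k+1}$, with $b$ uniform among its hits. Another hit shares its context with probability at most $k/W\le1/3200$. So
$$\mathbb E\,P_{11}(\mathcal E^c)\le\frac{80\,\varepsilon W}{gk}+\frac1{3200}.$$

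By Step 4 the two left sides sum to at least $9/10$. Therefore
$$\varepsilon\ge\frac{gk}{300W}\ge c\min\Big\{g,\ \frac{k\,gt\rho}{R_2}\Big\}.$$
If $t>1$, then $g\ge2$. If $t=1$, the second term is the smaller, because $k\rho\le R_1\rho\le R_2$. In both cases $\varepsilon\ge c\min\{1,k\Gamma/R_2\}$. ∎

### A.7 Proofs of Proposition 6 and Theorem 7

*Exactness.* The proposal has law $\nu$. Given $v$, the minimum $\Theta=\min_i\Theta_i$ is exponential with rate $\nu(v)$. The rounding error $\ln t-\ln\Theta$ is uniform on $[0,1)$ and independent of $\Theta$. Thus $t\nu(v)$ has the law of $Ee^{U'}$, with $E$ standard exponential and $U'$ an independent uniform variable. This law does not depend on $v$.

The consent probabilities are valid because $xe^{1-x}\le1$. Their product is
$$tG(v)e^{1-t\nu(v)}=\frac{G(v)}{\nu(v)}\cdot t\nu(v)\,e^{1-t\nu(v)}.$$
The last factor has expectation $e\int_0^1e^s(1+e^s)^{-2}\,ds=\kappa$. Multiplying by $\nu(v)$ proves Proposition 6.

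*Labels.* Use $\lceil2\ln(1/\delta)/z\rceil$ proposals per probe and keep the first accepted one. This is a $\delta$-label. There are $M\le C\lambda_\delta d/(z\delta)$ proposals in all.

Clip the integers in Protocol 2 to $[-J,J]$, where $J=\lceil\ln(4MV/\delta)\rceil$. For one proposal, clipping changes the minimum with probability at most
$$e^{-J}+\sum_v\nu(v)\exp(-\nu(v)e^J)\le2Ve^{-J}.$$
So no minimum changes, except with probability $\delta/2$.

*Computing a minimum.* Order the sites by a fresh public random permutation, and split them into batches of sizes $1,1,2,4,\dots$. The batches speak in successive rounds. The first site reports its value. A later site reports only if its value is strictly below the minimum of all earlier batches.

A site preceded by $m$ sites in earlier batches reports with probability at most $1/(m+1)$, and its batch has at most $m$ sites. Each batch therefore produces at most one report in expectation. The unanimous vote is a minimum of bits and is computed in the same way.

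Run all proposals in parallel. Given the probes, their report counts are independent, at most $2K$, and of mean $O(\log K)$. By (3), there are $O(M\log K+K\ln(2/\delta))$ reports, except with probability $\delta/2$, in which case the protocol aborts. Each proposal or report costs $O(\lambda_\delta)$ bits. End-of-message flags cost $O(K\log K)$ bits in all. Lemma 8 gives the first claim.

*Rates.* For the upper bound take $\delta=C\lambda^3d/(zR)$, the case $\delta>1/8$ being trivial. A protocol with total budget $R$ also satisfies the individual budgets $R_i=R$. The lower bound therefore follows from Theorem 5(ii), where $\Gamma=1/z$ and $\lambda$ at most doubles. ∎

### A.8 Finite logits

The lower bounds for excess KL risk do not depend on exact zeros. Suppose one of the families above forces Hellinger risk at least $\varepsilon$. Put
$$\xi=c(\varepsilon/V)^2,\qquad \gamma=\big(z\xi/(KV)\big)^{1/\min_ia_i}.$$
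Replace each $p_i$ by $(1-\gamma)p_i+\gamma/V$, and each $f\in\mathcal F$ by $f'=(1-\xi)f+\xi/V$.

Concavity of the geometric mean preserves $Z\ge z$. Each $p_i^{a_i}$ moves by at most $\gamma^{a_i}$, so the new teacher $q'$ satisfies $\mathrm{TV}(q',q)\le\xi$ at every context. Taking $f=q$ gives
$$\mathrm{KL}(q'\|f')\le\sum_{q'>f'}(q'-f')\Big(1+\ln\frac{q'}{f'}\Big)\le2\xi\Big(1+\ln\frac V\xi\Big).$$
On the other hand,
$$\mathsf D(q',\hat f)\ge2\mathsf H(q',\hat f)\ge\mathsf H(q,\hat f)-2\xi .$$

Each site can make this replacement locally, so a protocol for the new family is also a protocol for the old one. For small $c$, the worst-case excess KL risk on the new family is therefore at least $\varepsilon/2$. Its centered logits are bounded by
$$\ln\frac V\gamma=O\Big(\frac{1}{\min_ia_i}\ln\frac{KV}{z\varepsilon}\Big).\qquad∎$$
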